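\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newcommand{\D}{\mathcal{D}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Proba}{\mathbb{P}}
\newcommand{\balpha}{\boldsymbol{\alpha}}
\DeclareMathOperator{\diam}{diam}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Multitask Learning without a Per-Task Error Floor:\\ Pairwise Conflicts Set the Price of Unknown Task Similarity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multitask learning is most useful when there are many tasks and few examples of each. Shui et al.\ (2019) bound the average risk by a weighted loss, pairwise distribution distances and pairwise joint errors $\lambda_{i,j}$. Their bound also contains a term of order $\sqrt{d/n}$, for dimension $d$ and $n$ examples per task, which does not shrink as tasks are added. Bounds for tasks that form $K$ groups lower this floor to $(\ln K)/n$. We show that the floor is governed by a smaller quantity: the largest number $\omega$ of tasks of which no two have a common solution. We give a learner that knows nothing about the task relations and competes with the best relation coefficients, with leading constant arbitrarily close to one, under both the $\calH$-divergence and the Wasserstein distance. On $T$ realizable tasks of $K$ types, its risk is $O((\ln\omega)/n+K^2d\ln(nT)/(nT))$. If all $\lambda_{i,j}$ vanish, this tends to zero even with one example per task, which is impossible in general for learners with outputs in the hypothesis class. The floor $(\ln\omega)/n$ is optimal for every pattern of conflicts. For grouped tasks with small joint errors, we determine the minimax risk up to one logarithm and find that it differs between the two metrics.
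\end{abstract}

\section{Introduction}
In multitask learning (MTL), a learner receives small samples from many tasks and must predict well on all of them. A common strategy trains each task on a weighted combination of the samples, with larger weights on similar tasks. Since the similarities are rarely known, they have to be learned from the same small samples.

Shui et al.\ \cite{shui} analyze this strategy for $T$ tasks with $n$ examples each and a class $\calH$ of dimension $d$. Their two theorems measure similarity by the $\calH$-divergence and by the Wasserstein distance. Both involve the error $\lambda_{i,j}$ of the best hypothesis for a \emph{pair} of tasks, which the authors assume to be negligible. Both also contain a remainder that depends on the sample size of a single task. For the $\calH$-divergence it is at least $\sqrt{d/n}$, the cost of learning each task alone. When the tasks form $K$ groups, other analyses reduce the remainder to $\sqrt{(\ln K)/n}$, or to $(\ln K)/n$ in the realizable case \cite{crammer,three,deng}. This is the cost of finding the group of each task, and it too survives as $T\to\infty$.

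We ask whether such a floor is necessary, and what determines its height. The answer lies in the quantities $\lambda_{i,j}$. Suppose that there are $K$ types of tasks, and that every two types $a,b$ have a common solution $g_{ab}=g_{ba}\in\calH$. There may be no solution in $\calH$ for all types together. However,
\begin{equation}\label{eq:lattice}
x\mapsto\max_a\min_b g_{ab}(x)
\end{equation}
solves all of them. On an input of type $a$, the $a$-th minimum equals the label, and the minimum for any other $a'$ is at most $g_{a'a}(x)$, which is also the label. The type of a task therefore never needs to be identified.

We extend this observation to arbitrary tasks, which may be only approximately similar and may conflict. We obtain new versions of both theorems of \cite{shui}, in which the relation coefficients are optimized, the regularization term has a fast rate, and the floor is set by the largest family of pairwise conflicting tasks. We then describe the learner and give matching lower bounds. The results are statistical; the learner is not computationally efficient.

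\section{Related Work}
\paragraph{Multitask learning}
Bounds for weighted losses go back to Ben-David et al.\ \cite{bendavid}. Pentina and Lampert \cite{pentina} let the weights depend on unlabelled data, with a remainder that requires more than $d$ inputs per task. The closest results to ours concern learners that assign one of $K$ shared hypotheses to each task \cite{crammer,three,deng}. Deng and Qiao \cite{deng} show that this model has VC dimension $O(Kd+T\ln K)$, which gives the floor $(\ln K)/n$. They also introduce a conflict graph on the tasks, and colour it to obtain efficient learners for a special family of classes. We use the clique number of the population version of that graph, for every class. Even et al.\ \cite{even} obtain optimal rates for convex problems with known distances. For a single target, the cost of adaptation is studied in \cite{limited} for mixtures of sources, and in \cite{nfl,hx} for sources with a common optimal classifier.

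\paragraph{Similarity metrics and techniques}
Our transfer inequalities follow \cite{bendavid,redko,shui}, and we extend the Wasserstein one from a hypothesis to a set of hypotheses. Formula \eqref{eq:lattice} is the device behind the lattice form of the Stone--Weierstrass theorem \cite{stone}. Our predictors are built from partial concepts \cite{partial}, and cliques of mutually contradicting data were related to online mistake bounds in \cite{contradiction}. The update rule modifies weighted majority \cite{wm} and is followed by online-to-batch averaging \cite{ccg}. The rounding of coefficients builds on the filtering method of \cite{lin}. The lower bounds use the classical device of putting most of the mass on an uninformative point \cite{ehkv}.

\section{Preliminaries}
Task $t\in[T]=\{1,\dots,T\}$ consists of a distribution $\D_t$ on $\calX$ and a labelling function $f_t:\calX\to[0,1]$. We observe $n\ge1$ labelled examples per task, all independent, and write $m=nT$. If the sample sizes differ, $n$ is the smallest one and the surplus is ignored.\footnote{The remainder $C_2$ in Theorem 1 of \cite{shui} is printed with a minimum over pairs of tasks. The union bound in its proof needs the maximum, which is governed by the smallest sample. For equal sample sizes the two agree.}

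The class $\calH$ consists of functions $\calX\to[0,1]$ and has pseudo-dimension at most $d$, where $d\ge1$. That is, the sets $\{(x,u):h(x)>u\}$ have VC dimension at most $d$. For binary classes this is the usual VC dimension. We make the usual measurability assumptions, which hold for countable $\calH$, and put
\[
d_m=d\ln(2m+1).
\]
As in \cite{shui}, the loss is the absolute loss:
\[
R_t(h,h')=\E_{x\sim\D_t}|h(x)-h'(x)|,\qquad R_t(h)=R_t(h,f_t),\qquad R_t^*=\inf_{h\in\calH}R_t(h).
\]
The learner returns functions $\hat h_t:\calX\to[0,1]$, not necessarily in $\calH$, and is judged by $\frac1T\sum_tR_t(\hat h_t)$. For binary labels, $R_t(\hat h_t)$ is the error of predicting $1$ with probability $\hat h_t(x)$. Rounding at $1/2$ at most doubles it.

A matrix of \emph{relation coefficients} $\balpha=(\alpha_{t,i})$ has rows $\balpha_t$ in the probability simplex. Its \emph{effective number of groups} is
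\[
K_{\balpha}=\sum_{t=1}^T\|\balpha_t\|_2^2\in[1,T].
\]
If the tasks are split into $K$ groups and each $\balpha_t$ is uniform on the group of $t$, then $K_{\balpha}=K$.

\section{Similarity Measures}
\paragraph{$\calH$-divergence}
We set $d_\calH(\D_i,\D_j)=\sup_{h,h'\in\calH}|R_i(h,h')-R_j(h,h')|$.

\paragraph{Wasserstein distance}
When $\calX$ is a metric space, $W_1(\D_i,\D_j)$ is the infimum of the expected distance between $x$ and $x'$ over all couplings of $x\sim\D_i$ and $x'\sim\D_j$.

\paragraph{Conflict number}
The joint error of two tasks is $\lambda_{i,j}=\inf_{h\in\calH}\{R_i(h)+R_j(h)\}$. For $\tau\ge0$, distinct tasks $i,j$ \emph{conflict at level $\tau$} if $\lambda_{i,j}>\tau$. The \emph{conflict number} $\omega_\tau\ge1$ is the largest size of a set of tasks that conflict pairwise at level $\tau$. In particular, $\omega_\tau=1$ if all joint errors are at most $\tau$.

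\section{Theoretical Guarantees}
Our benchmark is the population version of the three task-dependent terms in Theorem 1 of \cite{shui}:
\[
S_\calH(\balpha)=
\underbrace{\frac1T\sum_{t}\inf_{h\in\calH}\sum_i\alpha_{t,i}R_i(h)}_{\text{Weighted loss}}
+\underbrace{\frac1T\sum_{t,i}\alpha_{t,i}\,d_\calH(\D_t,\D_i)}_{\text{Distribution distance}}
+\underbrace{\frac1T\sum_{t,i}\alpha_{t,i}\lambda_{t,i}}_{\text{Joint error}}.
\]
The learner is Algorithm~\ref{alg}. It receives only the samples, the class $\calH$ and a confidence level $\delta\in(0,1)$. Below, $C_\eta$ depends only on $\eta$ and is polynomial in $1/\eta$.

\begin{theorem}\label{thm:H}
For arbitrary tasks, with probability at least $1-\delta$, the following holds for all relation coefficients $\balpha$, all $\tau\ge0$ and all $\eta\in(0,1]$:
\begin{align*}
\frac1T\sum_{t=1}^TR_t(\hat h_t)\le{}&(1+\eta)\,S_\calH(\balpha)
+C_\eta\underbrace{\frac{K_{\balpha}d_m+\ln(2/\delta)}{m}}_{\text{Coefficient regularization}}\\
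&+C_\eta\underbrace{\min\left\{\frac{\ln(2K_{\balpha})}{n},\ \
\frac{\ln\omega_\tau}{n}+K_{\balpha}\Big(\tau+S_\calH(\balpha)+\frac{K_{\balpha}d_m}{m}\Big)\right\}}_{\text{Price of unknown similarity}}.
\end{align*}
\end{theorem}

The terms compare with earlier bounds as follows.
\begin{itemize}
\item The benchmark uses the best coefficients and the population distances. By Jensen's inequality, these distances are at most the expectations of the empirical distances used in \cite{shui,pentina}. They vanish between identical tasks, however small $n$ is.
\item The regularization term is $K_{\balpha}d_m/m=\frac1T\sum_t\|\balpha_t\|_2^2\,d_m/n$. Task by task, and up to logarithms, this is the square of the earlier term $\|\balpha_t\|_2\sqrt{d/n}$.
\item The last term replaces the remainder $\sqrt{d/n}$. Its first branch carries the known counting bound for shared hypotheses \cite{crammer,three,deng} over to general coefficients. The second branch is our main contribution. When $\omega_\tau=1$, it contains no term that depends on $n$ alone. It improves on the first branch when there are many tasks, few pairwise conflicts, and $\tau+S_\calH(\balpha)$ is small compared with $\ln(2K_{\balpha})/(nK_{\balpha})$.
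\end{itemize}

For Lipschitz hypotheses the same learner does better, because the benchmark is no longer multiplied by $K_{\balpha}$.

\begin{theorem}\label{thm:W}
Suppose that every $h\in\calH$ is $L$-Lipschitz. Define $S_W(\balpha)$ as $S_\calH(\balpha)$, with $2L\,W_1$ in place of $d_\calH$. For arbitrary tasks, with probability at least $1-\delta$, for all $\balpha$, $\tau\ge0$ and $\eta\in(0,1]$,
\begin{align*}
\frac1T\sum_{t=1}^TR_t(\hat h_t)\le{}&(1+\eta)\,S_W(\balpha)
+C_\eta\underbrace{\frac{K_{\balpha}d_m+\ln(2/\delta)}{m}}_{\text{Coefficient regularization}}\\
&+C_\eta\underbrace{\min\left\{\frac{\ln(2K_{\balpha})}{n},\ \
\frac{\ln\omega_\tau}{n}+K_{\balpha}\Big(\tau+\frac{K_{\balpha}d_m}{m}\Big)\right\}}_{\text{Price of unknown similarity}}.
\end{align*}
\end{theorem}

\paragraph{Remark}
Theorem 2 of \cite{shui} has a remainder of order at least $n^{-1/s}$, where $s$ reflects the dimension of the inputs. Theorem~\ref{thm:W} has no such term. For example, let all $\lambda_{i,j}$ vanish, and let the $\D_t$ belong to a family that can be split into $N(\Delta)$ sets of $W_1$-diameter at most $\Delta$. The expected risk, with $\delta=1/(2m)$, is then
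\[
O\Big(\inf_{\Delta>0}\big\{L\Delta+N(\Delta)^2d_m/m\big\}\Big).
\]
For every totally bounded family this tends to zero as $T\to\infty$, already for $n=1$.

\section{Multitask Learning with Overlapping Committees}
A \emph{committee} is a nonempty finite set $F\subseteq\calH$. A \emph{panel} is a sequence $\theta=(F_1,\dots,F_k)$ of committees whose \emph{size} $s(\theta)=\sum_a|F_a|$ is at most $m^2$. A \emph{packing} is a set of indices whose committees are pairwise disjoint, and $\omega(\theta)$ is the largest size of a packing. The tasks share one panel, and each task learns its own weights on the committees.

We treat regression and classification together by thresholding. Each input $x$ is extended to $z=(x,u)$, where $u$ is independent and uniform on $[0,1]$. For a function $g$, let $g[z]=\mathbf 1\{g(x)>u\}$. A committee $F$ \emph{fails} at $z$ on task $t$ if $h[z]\ne f_t[z]$ for some $h\in F$. Integrating over $u$, the probability of failure is
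\begin{equation}\label{eq:RF}
R_t(F)=\E_{x\sim\D_t}\diam\big(\{h(x):h\in F\}\cup\{f_t(x)\}\big).
\end{equation}
Thus $R_t(\{h\})=R_t(h)$, and the union bound gives $R_t(F)\le\sum_{h\in F}R_t(h)$.

\subsection{Committee weight update}
A committee votes only when it is unanimous. For $y\in\{0,1\}$, let
\[
U_y(z)=\{a\in[k]:h[z]=y\text{ for all }h\in F_a\}.
\]
Committees with a common member never cast opposite votes. To exploit this, we measure a set $U\subseteq[k]$ by its heaviest packing rather than by its total weight:
\[
\Phi_w(U)=\max\Big\{\sum_{a\in Q}w_a:\ Q\subseteq U\text{ is a packing}\Big\},\qquad\Phi_w(\emptyset)=0.
\]
Fix a rate $\gamma\in\Gamma=\{\frac14,\frac15,\dots,\frac1{m+3}\}$. Task $t$ starts with all $w_a=1$ and goes through its extended examples $z_{t,1},\dots,z_{t,n}$. Before seeing example $j$, it forms the predictor
\begin{equation}\label{eq:p}
p_{t,j}(z)=\frac{\Phi_w(U_1(z))}{\Phi_w([k])}.
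\end{equation}
It then multiplies by $1-\gamma$ the weight of each committee that fails at $z_{t,j}$. The resulting hypothesis and the overall empirical loss are
\[
h_t^{\theta,\gamma}(x)=\frac1n\sum_{j=1}^n\int_0^1p_{t,j}(x,u)\,du,
\qquad
\hat R(\theta,\gamma)=\frac1m\sum_{t,j}\big|p_{t,j}(z_{t,j})-f_t[z_{t,j}]\big|.
\]

\subsection{Training algorithm}
The panel and the rate are chosen to minimize
\begin{equation}\label{eq:J}
J(\theta,\gamma)=(1+2\gamma)\hat R(\theta,\gamma)+\frac{4s(\theta)d_m+\ln(2/\delta)}{\gamma m}.
\end{equation}
On a given sample $J$ takes finitely many values, so a minimizer exists. Lemma~\ref{lem:conc} shows that $J$ bounds the risk uniformly over $(\theta,\gamma)$. Unlike the bounds of \cite{shui}, it contains no unobservable term.

\begin{algorithm}[h]
\caption{Learning with overlapping committees}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $n$ labelled examples from each task, the class $\calH$, confidence $\delta$
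\STATE Attach an independent uniform threshold to each example.
\STATE For each panel $\theta$ and each $\gamma\in\Gamma$, run the rule \eqref{eq:p} on every task.
\STATE Choose $(\hat\theta,\hat\gamma)$ minimizing \eqref{eq:J}.
\ENSURE $\hat h_t=h_t^{\hat\theta,\hat\gamma}$ for $t\in[T]$
\end{algorithmic}
\end{algorithm}

Both theorems follow from the next inequality, whose constants are explicit.

\begin{proposition}\label{prop}
For a panel $\theta=(F_1,\dots,F_k)$ and a map $\pi:[T]\to[k]$, let
\[
A=\frac1T\sum_tR_t(F_{\pi(t)}),\qquad V=\frac{\ln\omega(\theta)}{n}+\frac{s(\theta)d_m+\ln(2/\delta)}{m}.
\]
With probability at least $1-\delta$,
\[
\frac1T\sum_tR_t(\hat h_t)\le\inf_{\theta,\pi}\big\{A+10\sqrt{AV}+16V\big\}.
\]
\end{proposition}

With one singleton committee per task, this gives risk at most $\frac1T\sum_tR_t^*+O\big(\sqrt{(d_m+\ln(2/\delta))/n}\big)$. Every valid bound for hypotheses in $\calH$ is at least $\frac1T\sum_tR^*_t$. So, however the coefficients in Theorem 1 of \cite{shui} are chosen, our learner meets that bound up to constant and logarithmic factors in its remainder.

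\section{Lower Bounds}
In this section $c,C>0$ are absolute constants, and Algorithm~\ref{alg} is run with $\delta=1/(2m)$. A task is \emph{realizable} if some $h\in\calH$ has zero risk on it. The lower bounds apply to randomized learners that know all the parameters.

\subsection{The error floor}
Let $G$ be a graph with $K$ vertices and clique number $\omega$. In a \emph{$G$-instance}, every task is realizable and has a vertex of $G$ as its type. Tasks of the same type are identical, and $\lambda_{i,j}=0$ unless the types of $i$ and $j$ are adjacent.

\begin{theorem}\label{thm:floor}
The following hold for all $n$ and $T$.
\begin{enumerate}
\item[(a)] On every $G$-instance, Algorithm~\ref{alg} has expected average risk at most $C\big((\ln\omega)/n+K^2d_m/m\big)$.
\item[(b)] For every $G$ with $\omega\ge2$, there is a class of VC dimension $\lfloor\log_2\omega\rfloor$ for which every learner has expected average risk at least $c\min\{1,(\ln\omega)/n\}$ on some $G$-instance.
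\item[(c)] If $G$ has $K\ge3$ vertices and no edges, there is a class $\calH$ of VC dimension at most $2\log_3K$ for which every learner with outputs in the convex hull of $\calH$ has expected average risk at least $c\min\{1,(\ln K)/n\}$ on some $G$-instance.
\end{enumerate}
\end{theorem}

\paragraph{Discussion}
Parts (a) and (b) determine the worst-case floor as $T\to\infty$, up to constants, for every graph. The floor depends on the clique number, even when the chromatic number is much larger. Part (c) covers weighted risk minimization with any data-dependent coefficients, as well as any assignment of shared hypotheses from $\calH$. None of these methods can satisfy Theorem~\ref{thm:H}.

\subsection{Minimax risk under small joint errors}
Consider binary realizable tasks with $\lambda_{i,j}\le\tau$ for all pairs. Suppose that they can be split into at most $K$ unknown groups, with $d_\calH\le\Delta$ inside each group. Let $M_\calH$ be the minimax expected average risk for the worst binary class of VC dimension at most $d$. Define $M_W$ in the same way for $1$-Lipschitz classes, with $2W_1\le\Delta$ inside each group.

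\begin{theorem}\label{thm:minimax}
Let $d\ge3$, $2\le K\le T$, $\Delta,\tau\in[0,1]$ and $\varepsilon=\Delta+\tau+Kd/m$. Put
\begin{align*}
\Psi_\calH&=\min\Big\{1,\ \frac dn,\ \varepsilon+\min\Big\{\frac1n,\ K\Big(\tau+\Delta+\frac{Kd}m\Big)\Big\}\Big\},\\
\Psi_W&=\min\Big\{1,\ \frac dn,\ \varepsilon+\min\Big\{\frac1n,\ K\Big(\tau+\frac{Kd}m\Big)\Big\}\Big\}.
\end{align*}
Then $c\Psi_\calH\le M_\calH\le C\ln(2m+1)\Psi_\calH$ and $c\Psi_W\le M_W\le C\ln(2m+1)\Psi_W$.
\end{theorem}

\paragraph{Discussion}
Each factor $K_{\balpha}$ in the second branch of Theorems~\ref{thm:H} and~\ref{thm:W} is therefore needed, including the quadratic dependence on the number of groups. The term $K\Delta$ is unavoidable for the $\calH$-divergence and absent for the Wasserstein distance.

\section{Conclusion}
Pairwise joint errors do more than add a bias to multitask bounds: they determine how much each task must learn from its own examples. One learner exploits this under both similarity metrics, and its error floor is optimal for every conflict graph. We leave open the logarithmic gap in Theorem~\ref{thm:minimax}, and the question of which classes admit an efficient learner with the same guarantees.

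\appendix
\section{Proof of Theorem~\ref{thm:H}}
We first prove four lemmas and then combine them in three steps. Apart from elementary inequalities, we use only Sauer's lemma \cite{sauer}: a family of sets of VC dimension at most $d$ has at most $(N+1)^d$ traces on $N$ points.

\subsection*{Transfer bounds}
Define the pseudometric $\rho_\calH(i,j)=\sup_{h\in\calH}|R_i(h)-R_j(h)|$. Clearly $|R_i^*-R_j^*|\le\rho_\calH(i,j)$.

\begin{lemma}[\cite{bendavid}]\label{lem:transfer}
$\rho_\calH(i,j)\le d_\calH(\D_i,\D_j)+\lambda_{i,j}$.
\end{lemma}
\begin{proof}
For $h,g\in\calH$,
\[
R_i(h)\le R_i(h,g)+R_i(g)\le R_j(h,g)+d_\calH(\D_i,\D_j)+R_i(g)\le R_j(h)+d_\calH(\D_i,\D_j)+R_i(g)+R_j(g).
\]
Take the infimum over $g$, and use symmetry in $i,j$.
\end{proof}

The next lemma replaces relation coefficients by a few representative tasks.

\begin{lemma}\label{lem:round}
Let $\rho$ be a pseudometric on $[T]$ with $|R_i^*-R_j^*|\le\rho(i,j)$, and put $c(t,i)=R_i^*+\rho(t,i)$. For every $\balpha$ and $\xi\in(0,\frac14]$, there is a map $\pi:[T]\to[T]$ taking at most $16K_{\balpha}/\xi^4$ values such that
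\[
\sum_tc(t,\pi(t))\le(1+21\xi)\sum_{t,i}\alpha_{t,i}\,c(t,i).
\]
\end{lemma}
\begin{proof}
The assumptions give $\rho(t,i)\le c(t,i)$ and
\begin{equation}\label{eq:tri}
c(t,j)\le c(t,i)+2\rho(i,j).
\end{equation}
Let $b_t=\sum_i\alpha_{t,i}c(t,i)$, and fix any $B>\sum_tb_t$. Define
\[
v_t=b_t+\frac{B\|\balpha_t\|_2^2}{K_{\balpha}}>0,\qquad N_t=\{i:c(t,i)\le(1+\xi)b_t\}.
\]
Then $\sum_tv_t\le2B$. By Markov's inequality, $\balpha_t$ gives $N_t$ mass at least $\xi/(1+\xi)\ge\xi/2$; if $b_t=0$, the mass is $1$. By Cauchy--Schwarz, $|N_t|\ge\xi^2/(4\|\balpha_t\|_2^2)$. Call $t$ \emph{light} if some $i\in N_t$ has $v_i\le\xi v_t$, and \emph{heavy} otherwise.

\emph{Heavy tasks.} Let $\nu$ be the probability distribution on $[T]$ proportional to $(v_i)$. For heavy $t$,
\[
\nu(N_t)\ge\frac{\xi v_t|N_t|}{2B}\ge\frac{\xi^3}{8K_{\balpha}}=:q.
\]
Scan the heavy tasks in nondecreasing order of $b_t$, and keep $t$ if $N_t$ is disjoint from the sets of all tasks kept so far. At most $1/q$ tasks are kept. For each heavy $t$ there is a kept $t'$, possibly $t$ itself, with $b_{t'}\le b_t$ and some $i\in N_t\cap N_{t'}$. By \eqref{eq:tri},
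\[
c(t,t')\le c(t,i)+2c(t',i)\le3(1+\xi)b_t\le4b_t.
\]
Now draw $\lceil1/(q\xi)\rceil$ tasks independently from $\nu$. Let $\pi(t)$ be a drawn element of $N_t$ if there is one, and $t'$ otherwise. The second case has probability at most $e^{-1/\xi}\le\xi$. Hence $c(t,\pi(t))\le4b_t$ always, and $\E\,c(t,\pi(t))\le(1+5\xi)b_t$. Fix draws for which the total cost of the heavy tasks is at most its expectation.

\emph{Light tasks.} Process them in nondecreasing order of $v_t$. Choose $i\in N_t$ with $v_i\le\xi v_t$, and set $\pi(t)=\pi(i)$. This is already defined, because $i$ is heavy or was processed earlier. We show by induction that $c(t,\pi(t))\le4v_t$, which we know for heavy tasks. By \eqref{eq:tri},
\[
c(t,\pi(t))\le c(t,i)+2c(i,\pi(i))\le(1+\xi)b_t+8\xi v_t\le4v_t.
\]

Summing the bound $(1+\xi)b_t+8\xi v_t$ over light tasks and adding the heavy tasks, the total cost is at most $(1+5\xi)\sum_tb_t+16\xi B\le(1+21\xi)B$. The number of values of $\pi$ is at most $1/q+\lceil1/(q\xi)\rceil\le2/(q\xi)=16K_{\balpha}/\xi^4$. There are finitely many maps $\pi$, so we may let $B$ decrease to $\sum_tb_t$.
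\end{proof}

\subsection*{Loss bound for the weight update}
\begin{lemma}\label{lem:online}
Fix $\theta$, $\gamma\in\Gamma$ and a task $t$. If the committee $F_a$ fails on $M$ of the $n$ examples, then
\[
\sum_{j=1}^n\big|p_{t,j}(z_{t,j})-f_t[z_{t,j}]\big|\le(1+\gamma)M+\frac{\ln\omega(\theta)}{\gamma}.
\]
\end{lemma}
\begin{proof}
Consider one round, with weights $w$, example $z$, bit $y=f_t[z]$ and prediction $p$. Write $\Phi=\Phi_w([k])$, $U_0=U_0(z)$ and $U_1=U_1(z)$. A committee indexed by $U_0$ is disjoint from every committee indexed by $U_1$. So the union of a packing in $U_0$ and a packing in $U_1$ is a packing, and
\[
\Phi_w(U_0)+\Phi_w(U_1)\le\Phi.
\]
Since $p=\Phi_w(U_1)/\Phi$, it follows that $\Phi_w(U_y)\le(1-|p-y|)\Phi$ for either value of $y$.

The committees that do not fail are exactly those indexed by $U_y$. Hence the new weights $w'$ satisfy, for every packing $Q$,
\[
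\sum_{a'\in Q}w'_{a'}=(1-\gamma)\sum_{a'\in Q}w_{a'}+\gamma\sum_{a'\in Q\cap U_y}w_{a'}
\le(1-\gamma)\Phi+\gamma\Phi_w(U_y)\le e^{-\gamma|p-y|}\,\Phi.
\]
The potential $\Phi$ starts at $\omega(\theta)$ and ends at no less than the final weight $(1-\gamma)^M$ of $F_a$. Take logarithms and use $-\ln(1-\gamma)\le\gamma(1+\gamma)$.
\end{proof}

\subsection*{Concentration bound between empirical and expected risk}
\begin{lemma}\label{lem:conc}
With probability at least $1-\delta/2$, we have $\frac1T\sum_tR_t(h_t^{\theta,\gamma})\le J(\theta,\gamma)$ for all panels $\theta$ and all $\gamma\in\Gamma$.
\end{lemma}
\begin{proof}
Let $(z'_{t,j})$ be an independent copy of the extended sample, and let $\E'$ denote expectation over it. Put
\[
R'(\theta,\gamma)=\frac1m\sum_{t,j}\big|p_{t,j}(z'_{t,j})-f_t[z'_{t,j}]\big|,
\]
where the predictors are still trained on the original sample. Since $f_t(x)=\int_0^1f_t[(x,u)]\,du$, the triangle inequality gives
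\begin{equation}\label{eq:otb}
\frac1T\sum_tR_t(h_t^{\theta,\gamma})\le\E'R'(\theta,\gamma).
\end{equation}
Write $\gamma'=\gamma(1+2\gamma)$ and
\[
Y=\sup_{\theta,\gamma}\exp\big(\gamma mR'(\theta,\gamma)-\gamma'm\hat R(\theta,\gamma)-4s(\theta)d_m\big).
\]
We claim that $\E Y\le1$. Generate the two samples by first drawing two points for each $(t,j)$, and then tossing an independent fair coin to decide which is $z_{t,j}$ and which is $z'_{t,j}$. Condition on the $2m$ points.

First fix $(\theta,\gamma)$, and reveal the coins in lexicographic order of $(t,j)$. The function $p_{t,j}$ is determined by earlier coins. Let $\ell,\ell'\in[0,1]$ be its losses on the two points of the pair $(t,j)$. The corresponding factor of $\exp(\gamma mR'-\gamma'm\hat R)$ has conditional expectation
\[
\tfrac12\big(e^{\gamma\ell-\gamma'\ell'}+e^{\gamma\ell'-\gamma'\ell}\big).
\]
This is convex in $(\ell,\ell')$, so its maximum is attained at a corner of $[0,1]^2$. It is at most $1$ at $(0,0)$ and $(1,1)$. At the other two corners it is at most $1$ because, for $\gamma\le\frac14$,
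\[
e^\gamma+e^{-\gamma'}\le\big(1+\gamma+\tfrac34\gamma^2\big)+\big(1-\gamma-2\gamma^2+\tfrac98\gamma^2\big)\le2.
\]
Thus $\exp(\gamma mR'-\gamma'm\hat R)$ has expectation at most $1$ over the coins.

Next, list the members of a panel of size $s$, committee by committee. For each $\gamma$ and every outcome of the coins, $\hat R$ and $R'$ are determined by the committee sizes, the pattern of equalities among the $s$ entries, and the bits of each entry on the $2m$ points. By Sauer's lemma, these data take at most $2^ss^s(2m+1)^{ds}$ values. We bound the supremum by a sum over these values. Since $s\le m^2$, $|\Gamma|=m$ and $d\ge1$,
\[
\E Y\le\sum_{s=1}^{m^2}m\,2^sm^{2s}(2m+1)^{-3ds}\le\sum_{s\ge1}\Big(\frac{2m^3}{(2m+1)^3}\Big)^s\le\sum_{s\ge1}4^{-s}<1.
\]

By Markov's inequality, $\E'Y\le2/\delta$ with probability at least $1-\delta/2$. On this event, Jensen's inequality gives
\[
\gamma m\,\E'R'(\theta,\gamma)-\gamma'm\hat R(\theta,\gamma)-4s(\theta)d_m\le\ln(2/\delta)
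\]
for all $(\theta,\gamma)$. Combine this with \eqref{eq:otb}.
\end{proof}

\subsection*{Proof in three steps}
\paragraph{Step 1: proof of Proposition~\ref{prop}.}
Fix $\theta$ and $\pi$, and set $1/\gamma=\max\{4,\lceil\sqrt{A/V}\rceil\}$. Since $A\le1$ and $V\ge1/m$, we have $\gamma\in\Gamma$. Let $\hat A$ be the fraction of pairs $(t,j)$ such that $F_{\pi(t)}$ fails at $z_{t,j}$ on task $t$. These failures are independent, so
\[
\E e^{\gamma m\hat A}\le\exp\big((e^\gamma-1)mA\big)\le\exp\big(\gamma(1+\gamma)mA\big).
\]
With probability at least $1-\delta/2$, therefore, $\hat A\le(1+\gamma)A+\ln(2/\delta)/(\gamma m)$. Summing Lemma~\ref{lem:online} over the tasks gives $\hat R(\theta,\gamma)\le(1+\gamma)\hat A+\ln\omega(\theta)/(\gamma n)$. For $\gamma\le\frac14$ we have $(1+2\gamma)(1+\gamma)^2\le1+6\gamma$ and $(1+2\gamma)(1+\gamma)\le2$. Substituting in \eqref{eq:J},
\[
J(\theta,\gamma)\le(1+6\gamma)A+\frac{4V}{\gamma}\le A+10\sqrt{AV}+16V.
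\]
The last inequality uses $\sqrt{A/V}\le1/\gamma\le4+\sqrt{A/V}$. On the event of Lemma~\ref{lem:conc}, the average risk of the output is at most $J(\hat\theta,\hat\gamma)\le J(\theta,\gamma)$.

This proves the bound with probability at least $1-\delta$ for each fixed $(\theta,\pi)$. The bound is deterministic, so a minimizing sequence and continuity of probability give the infimum. On the resulting event, the AM--GM inequality yields, for all $\theta$, $\pi$ and $\eta\in(0,1]$,
\begin{equation}\label{eq:master}
\frac1T\sum_tR_t(\hat h_t)\le\Big(1+\frac\eta3\Big)A+\frac{91}{\eta}V.
\end{equation}
The remaining steps are deterministic.

\paragraph{Step 2: representatives and the first branch.}
Fix $\balpha,\tau,\eta$, and write $S=S_\calH(\balpha)$. We have $\sum_i\alpha_{t,i}R_i^*\le\inf_h\sum_i\alpha_{t,i}R_i(h)$. Together with Lemma~\ref{lem:transfer}, this gives $\frac1T\sum_{t,i}\alpha_{t,i}(R_i^*+\rho_\calH(t,i))\le S$. Apply Lemma~\ref{lem:round} with $\rho=\rho_\calH$ and $\xi=\eta/63$. We obtain a map $\pi$ onto a set $I$ of $k\le\min\{T,16(63/\eta)^4K_{\balpha}\}$ tasks, with
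\begin{equation}\label{eq:rep}
\frac1T\sum_t\big(R^*_{\pi(t)}+\rho_\calH(t,\pi(t))\big)\le\Big(1+\frac\eta3\Big)S.
\end{equation}
Fix $\zeta>0$. For each $a\in I$, choose $g_a\in\calH$ with $R_a(g_a)\le R_a^*+\zeta$. The panel $(\{g_a\})_{a\in I}$ satisfies
\[
A\le\Big(1+\frac\eta3\Big)S+\zeta,\qquad V\le\frac{\ln k}{n}+\frac{kd_m+\ln(2/\delta)}m.
\]
Insert this in \eqref{eq:master}, let $\zeta\to0$, and use $(1+\eta/3)^2\le1+\eta$. Since $\ln k\le C_\eta\ln(2K_{\balpha})$, the first branch follows.

\paragraph{Step 3: overlapping committees and the second branch.}
For each pair of distinct $a,b\in I$ with $\lambda_{a,b}\le\tau$, choose $g_{ab}=g_{ba}\in\calH$ with $R_a(g_{ab})+R_b(g_{ab})\le\tau+\zeta$. Let $\theta=(F_a)_{a\in I}$, where
\[
F_a=\{g_a\}\cup\{g_{ab}:b\in I\setminus\{a\},\ \lambda_{a,b}\le\tau\}.
\]
Each committee has at most $k$ members, so $s(\theta)\le k^2\le m^2$. If $F_a$ and $F_b$ are disjoint, then $\lambda_{a,b}>\tau$. Hence $\omega(\theta)\le\omega_\tau$, and we have
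\begin{equation}\label{eq:panel}
V\le\frac{\ln\omega_\tau}{n}+\frac{k^2d_m+\ln(2/\delta)}{m},
\qquad
\sum_{h\in F_a}R_a(h)\le R_a^*+k(\tau+\zeta).
\end{equation}
For $a=\pi(t)$, it follows that
\[
R_t(F_a)\le\sum_{h\in F_a}R_t(h)\le R_a^*+k(\tau+\zeta)+k\rho_\calH(t,a).
\]
By \eqref{eq:rep}, $A\le(1+\eta/3)S+k(\tau+\zeta+2S)$. Insert this and \eqref{eq:panel} in \eqref{eq:master}, and let $\zeta\to0$. The bound on $k$ gives the second branch. \qed

\section{Proof of Theorem~\ref{thm:W}}
\subsection*{Transfer bound}
Define the pseudometric $\rho_W(i,j)=\sup_F|R_i(F)-R_j(F)|$, where $F$ ranges over all committees. Singletons show that $\rho_W\ge\rho_\calH$. A whole committee can be transferred at the cost of a single hypothesis.

\begin{lemma}\label{lem:wass}
If every $h\in\calH$ is $L$-Lipschitz, then $\rho_W(i,j)\le2L\,W_1(\D_i,\D_j)+\lambda_{i,j}$.
\end{lemma}
\begin{proof}
Fix $F$ and $g\in\calH$, and let
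\[
\phi(x)=\max_{h\in F\cup\{g\}}h(x)-\min_{h\in F\cup\{g\}}h(x).
\]
The maximum and the minimum are $L$-Lipschitz, so $\phi$ is $2L$-Lipschitz. Integrating against couplings gives $|\E_{\D_i}\phi-\E_{\D_j}\phi|\le2L\,W_1(\D_i,\D_j)$.

Replacing $f_i(x)$ by $g(x)$ changes the diameter in \eqref{eq:RF} by at most $|f_i(x)-g(x)|$. So $|R_i(F)-\E_{\D_i}\phi|\le R_i(g)$, and likewise for $j$. Add the three inequalities and take the infimum over $g$.
\end{proof}

\subsection*{Completing the proof}
Step 1 above is unchanged. In Step 2, use $\rho_W$ and Lemma~\ref{lem:wass}. This gives \eqref{eq:rep} with $\rho_W$ and $S=S_W(\balpha)$, and the first branch follows as before. In Step 3, use the same panel, but transfer each committee before applying the union bound. For $a=\pi(t)$, \eqref{eq:panel} gives
\[
R_t(F_a)\le R_a(F_a)+\rho_W(t,a)\le R_a^*+k(\tau+\zeta)+\rho_W(t,a).
\]
Hence $A\le(1+\eta/3)S+k(\tau+\zeta)$, and \eqref{eq:master} gives the second branch as $\zeta\to0$. \qed

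\section{Proof of Theorem~\ref{thm:floor}}
For (a), let $\balpha_t$ be uniform on the tasks of the same type as $t$. Then $S_\calH(\balpha)=0$ and $K_{\balpha}\le K$. Tasks that conflict pairwise at level $0$ have distinct, pairwise adjacent types, so $\omega_0\le\omega$. Apply Theorem~\ref{thm:H} with $\tau=0$ and $\eta=1$. The failure event adds at most $1/(2m)$ to the expectation.

In all the lower bounds we draw the instance at random and bound the expected risk on each task. Each task puts mass $1-\mu$ on a point $\bot$ with label $0$, and every hypothesis vanishes at $\bot$. If the test label is a uniform bit given the training data and the test input, then any prediction in $[0,1]$ has expected loss $1/2$.

For (b), let $v=\lfloor\log_2\omega\rfloor$, $\mu=\min\{1,v/(2n)\}$ and $\calX=\{\bot\}\cup[v]$. Let $\calH$ contain all binary functions that vanish at $\bot$. Identify $2^v$ vertices of a largest clique with $\{0,1\}^v$, and give the tasks independent uniform types in this set. A task of type $\varphi$ puts mass $\mu/v$ on each $j\in[v]$, with label $\varphi_j$. This is a $G$-instance. A given $j$ is absent from the sample of a task with probability at least $1-n\mu/v\ge1/2$. Its label on that task is then uniform given all the data. The expected risk is thus at least $\mu/4$.

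For (c), let $v=\lfloor\log_3K\rfloor$, $\mu=\min\{1,v/(2n)\}$ and $\calX=\{\bot\}\cup([v]\times[3])$. Let $\calH$ contain the binary functions that vanish at $\bot$ and have at most two ones in each triple $\{j\}\times[3]$. No triple is shattered, so the VC dimension is at most $2v$. Give the tasks independent uniform types $\varphi\in[3]^v$. A task of type $\varphi$ puts mass $\mu/v$ on each $(j,\varphi_j)$, with label $1$. Any two tasks have a common solution in $\calH$.

With probability at least $1/2$, the sample of task $t$ misses triple $j$, and then its $\varphi_j$ is uniform given all the data. Every $h$ in the convex hull of $\calH$ satisfies $\sum_{i=1}^3h(j,i)\le2$. Its conditional expected loss at $(j,\varphi_j)$ is therefore at least $1/3$, and the expected risk is at least $\mu/6$. \qed

\section{Proof of Theorem~\ref{thm:minimax}}
\subsection*{Upper bounds}
Apply Theorems~\ref{thm:H} and~\ref{thm:W} with $\eta=1$, noting that $\omega_\tau=1$. If $\balpha_t$ is uniform on the group of $t$, then $K_{\balpha}\le K$. By Lemma~\ref{lem:transfer} or Lemma~\ref{lem:wass}, a zero-risk hypothesis for $t$ has risk at most $\Delta+\tau$ throughout that group. The benchmark is therefore at most $2(\Delta+\tau)$, which gives the third entry of the outer minimum. If $\balpha$ is the identity matrix, the benchmark is $0$ and $K_{\balpha}=T$, which gives the entry $d/n$. The entry $1$ is trivial.

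\subsection*{Lower bounds}
\paragraph{Step 1: the class.}
Let $k=\lfloor K/2\rfloor\ge K/3$ and $r=\lfloor(d-1)/2\rfloor\ge d/4$. Take
\[
\calX=\{\bot\}\cup\big([k]\times[k]\times[r]\times\{0,\dots,T\}\big).
\]
The point $(a,b,j,e)$ lies in \emph{row} $a$ and \emph{column} $b$, and has \emph{tag} $e$. The class $\calH$ consists of the zero function, the indicator of $\calX\setminus\{\bot\}$, and the indicators of a row with at most $2r$ points removed.

A shattered set omits $\bot$. If it has at least three points, any two of them can be labelled $1$ while a third is labelled $0$, so the set lies in one row. Labelling exactly one of its points $1$ then shows that it has at most $2r+1$ points. So the VC dimension is at most $d$. Place $\calX$ in Euclidean space as a regular simplex with unit edges. Every hypothesis is then $1$-Lipschitz.

\paragraph{Step 2: the terms $K\tau$, $K\Delta$ and $K^2d/m$.}
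Give each task an independent uniform type among the $k$ rows and $k$ columns. Put $y_t=1$ for a row task and $y_t=0$ for a column task. Draw independent uniform bits $\sigma_{a,b,j}$. With probability $1-\mu$, an example of task $t$ is $\bot$. Otherwise, the task draws $(a,b,j)$ uniformly in its row or column and outputs $(a,b,j,e)$ with label $y_t$. We use three choices of the tag and the mass:
\[
\begin{array}{lll}
\text{(A1)}&e=0,&\mu=\min\{1/(4n),\ k\tau\};\\
\text{(A2)}&e=t,&\mu=\min\{1/(4n),\ k\Delta/4\};\\
\text{(A3)}&e=\sigma_{a,b,j}\oplus y_t,&\mu=\min\{1/(4n),\ k^2r/(4m)\}.
\end{array}
\]

We first check the joint errors. All row tasks share a zero-risk hypothesis, and so do all column tasks. Given a task of row $a$ and a task of column $b$, remove from row $a$ the $r$ points that the column task uses there. The resulting hypothesis is exact on the column task. On the row task it has error $\mu/k\le\tau$ in (A1), and error $0$ in (A2) and (A3), where the tags differ.

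We take the at most $2k\le K$ types as the groups. In (A1) and (A3), tasks of one type are identical, so these instances are admissible for both metrics. In (A2), tasks of one type give equal mass to each row and to $\bot$. For $h,h'\in\calH$, the function $|h-h'|$ differs at no more than $4r$ points, none of them $\bot$, from a binary function that is constant on rows. Each such point has mass at most $\mu/(kr)$ under each task. Hence $d_\calH\le4\mu/k\le\Delta$ inside a group, and (A2) is admissible for $M_\calH$.

Fix $t$, and condition on its test input being different from $\bot$. If $(a,b,j)$ are the first three coordinates of this input, then $(a,b,j,y_t)$ is uniform on $[k]^2\times[r]\times\{0,1\}$. Let $\mathcal E$ be the event that all training inputs of task $t$ equal $\bot$. In (A3), require also that no training input of another task begins with $(a,b,j)$. The first requirement fails with probability at most $n\mu\le1/4$, and the second with probability at most $m\mu/(k^2r)\le1/4$. So $\Proba(\mathcal E)\ge1/2$.

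The event $\mathcal E$ is determined by variables that are independent of the two uniform bits $y_t$ and $\sigma_{a,b,j}$. On $\mathcal E$, the training data do not depend on these bits. The test input does not depend on them in (A1) and (A2), and it reveals only $\sigma_{a,b,j}\oplus y_t$ in (A3). The test label $y_t$ is therefore still uniform, and the expected risk is at least $\mu/4$.

\paragraph{Step 3: the terms $\tau$, $\Delta$ and $Kd/m$.}
Split the tasks into $q\le T$ fixed blocks of size at most $2T/q$, and draw independent uniform bits $\sigma_{g,j}$ for $g\in[q]$ and $j\in[r]$. A task of block $g$ puts mass $\mu/r$ on each point $(1,1,j,e)$, with label $\sigma_{g,j}$, and the remaining mass on $\bot$. We use
\[
\begin{array}{llll}
\text{(B1)}&q=T,&e=0,&\mu=\min\{1,\ r/(4n),\ \tau\};\\
\text{(B2)}&q=T,&e=g,&\mu=\min\{1,\ r/(4n),\ \Delta/2\};\\
\text{(B3)}&q=K,&e=g,&\mu=\min\{1,\ Kr/(4m)\}.
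\end{array}
\]
Each task is realized by row $1$ with its zero-labelled points removed. In (B1), all input distributions coincide and all joint errors are at most $\mu\le\tau$. In (B2) and (B3), removing the at most $2r$ zero-labelled points of two tasks shows that all joint errors vanish. In (B2), any two tasks satisfy $d_\calH\le\mu$ and $2W_1\le2\mu\le\Delta$. In (B3), the blocks are $K$ groups of identical tasks. All three families are thus admissible for both metrics.

A block has at most $2m/q$ examples, so it misses a given $j$ with probability at least $1-2m\mu/(qr)\ge1/2$. The bit $\sigma_{g,j}$ is then uniform given the data. Again the expected risk is at least $\mu/4$.

\paragraph{Step 4: combining the bounds.}
Up to an absolute constant, $M_\calH$ is at least each of
\[
\min\{\tfrac1n,K\tau\},\quad\min\{\tfrac1n,K\Delta\},\quad\min\{\tfrac1n,\tfrac{K^2d}m\},\quad
\min\{1,\tfrac dn,\tau\},\quad\min\{1,\tfrac dn,\Delta\},\quad\min\{1,\tfrac{Kd}m\}.
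\]
The same holds for $M_W$ with the second quantity omitted. For nonnegative numbers, $\min\{x,\sum_ix_i\}\le\sum_i\min\{x,x_i\}$. So $\Psi_\calH$ is at most the sum of the six quantities, and $\Psi_W$ is at most the sum of the five that apply to it. \qed

\end{document}
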